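# Optimal Regret for Bandits with Partially Observed, Arm-Dependent Delays

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study $K$-armed stochastic bandits in which delays depend on the arm and a pending reward cannot be distinguished from a zero reward. When the delay tails are at most $a^{-\alpha}$ with $\alpha\le1/2$, the best known regret bound over $T$ rounds is $O((K\log T)^{\alpha}T^{1-\alpha})$. It requires knowledge of $\alpha$, and adaptation to $\alpha$ has been regarded as impossible. We prove that the minimax regret is $\Theta(\sqrt{KT}+T^{1-\alpha})$, with universal constants, and that one policy attains it for all $\alpha$. For an arbitrary tail bound $V$ and $T=\Omega(K\log^8K)$, the minimax regret is of order $\sqrt{KT}$ plus the largest area under $V$ of a staircase with about $\log K$ steps. The same policy attains this rate without knowing $V$. It treats recent pulls as biased data and corrects them using older pulls. We also show that, for two arms and $\alpha<1/2$, not knowing $\alpha$ costs at least a factor of two in the leading constant.

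## 1 Introduction

In the standard multi-armed bandit problem, the learner sees each reward before making the next decision. In practice, rewards often arrive late, and only successes are reported. An advertiser who has recorded no purchase does not know whether the customer has declined or is still deciding. Expensive products also take longer to sell than cheap ones. Recent data therefore underestimate each arm by a different, unknown amount.

Manegueu et al. (2020) formalized this problem, assuming only that each arm's delay exceeds $a$ with probability at most $a^{-\alpha}$. Given $\alpha\le1/2$, their PatientBandits algorithm has regret

$$O\big((K\log T)^{\alpha}\,T^{1-\alpha}\big).\tag{1.1}$$

Their two-arm lower bound and the classical bound without delays together give

$$\Omega\big(\sqrt{KT}+T^{1-\alpha}\big).\tag{1.2}$$

These bounds can differ by a polynomial factor in $K$. The same work proves an impossibility result for adaptation to $\alpha$, and obtains an adaptive algorithm only under further assumptions. Two questions remain. What is the minimax regret, and what rate is attainable when the tail bound is unknown?

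We answer both. A related difficulty arises in the work of Yang et al. (2025) on best arm identification with biased offline data. Their LUCB-H algorithm applies a bias correction to the less reliable data and keeps the better of two competing confidence bounds. They also show that a bias bound must be supplied in advance. In our problem, a pull read at age $a$ is a sample from a biased source, and the delay tail at $a$ bounds its bias. Two features allow us to do without a supplied bound: the sign of the bias is known, and old pulls reveal part of the bias of young ones.

We first identify what is impossible. For two arms and known $\alpha<1/2$, confidence bounds in the style of LUCB-H give the exact minimax regret $(\frac12+o(1))T^{1-\alpha}$. A policy that also performs well without delays must incur twice this amount.

We then show that the loss is confined to the constant. Our algorithm, Knockout-H, receives no information about the delays and matches (1.2) for every $\alpha>0$ and every $T\ge K\ge2$.

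Finally, we prove a lower bound for arbitrary tail bounds. Knockout-H matches it up to a universal constant once $T/K$ exceeds a polylogarithmic function of $K$.

### 1.1 Related Work

Chapelle (2014) modeled delayed conversions, and Vernade et al. (2017) studied the bandit problem with a known delay distribution shared by all arms. Joulani et al. (2013) gave general reductions for delayed feedback. Lancewicki et al. (2021) allowed arm-dependent and reward-dependent delays, and Han (2026) obtained guarantees for reward-dependent delays that rely only on feedback from suboptimal arms. In the protocol of Lancewicki et al., zero rewards are reported too, so the learner can bound its bias by counting missing reports. That is not possible here. Other variants include aggregated anonymous feedback (Pike-Burke et al., 2018), adversarial losses (van der Hoeven and Cesa-Bianchi, 2022) and linear bandits (Schlisselberg et al., 2026). To our knowledge, (1.1) is the best published worst-case bound in our model.

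Taking the better of two confidence bounds in the presence of biased data follows Cheung and Lyu (2024) and Yang et al. (2025). Several other ingredients also have precedents. Sampling inversely to estimated gaps is due to Abe and Long (1999). Re-estimating gaps in each epoch, so that old errors contract, follows Gupta et al. (2019). Knockouts with increasing precision appear in Feige et al. (1994), and Karnin et al. (2013) use a nearly optimal arm as a reference. Estimating a low-variance difference between two levels of accuracy is the principle of multilevel Monte Carlo (Giles, 2008). Our self-tuned tolerance is in the spirit of AdaHedge (de Rooij et al., 2014), and our two-arm rule is a form of regret balancing (Abbasi-Yadkori et al., 2020).

## 2 Formulation

There are $K\ge2$ arms and a known horizon $T\ge K$. In round $s$, the learner pulls an arm $A_s$. This generates a hidden reward $C_s\in[0,1]$ and delay $D_s\in\{0,1,\dots\}$. The pair $(C_s,D_s)$ is drawn afresh from a distribution that depends only on $A_s$. The value of this pull *at age* $a$ is

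$$X_s(a)=C_s\,\mathbf 1\{D_s\le a\}.$$

Before round $t$, the learner has seen $X_s(a)$ for all $s<t$ and $1\le a\le t-s$.

Let $\mu_i$ be the mean reward of arm $i$, let $i^*$ be an optimal arm, and let $\Delta_i=\mu_{i^*}-\mu_i$. The regret is $R_T=\mathbb E\sum_{t\le T}\Delta_{A_t}$.

An *envelope* is a nonincreasing function $V:\{1,2,\dots\}\to[0,1]$. The class $\mathcal I(V)$ contains the instances in which every arm satisfies $\mathbb P(D>a)\le V(a)$ for all $a\ge1$. If $\mu_i(a)$ denotes the mean value of a pull of arm $i$ at age $a$, then

$$0\le\mu_i-\mu_i(a)\le V(a).\tag{2.1}$$

The model of Manegueu et al. (2020) has $V(a)=a^{-\alpha}$. Our upper bounds allow $C_s$ and $D_s$ to be dependent. Our lower bounds use Bernoulli rewards that are independent of the delays.

The cost of the delays is described by the *staircase area*

$$\Lambda_k(V,T)=\max_{1\le t_1\le\dots\le t_k\le T}\ \sum_{j=1}^k(t_j-t_{j-1})V(t_j),\qquad t_0=0.$$

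We omit its arguments when they are clear. It satisfies

$$\max_{t\le T}tV(t)=\Lambda_1\le\Lambda_k\le\min\Big\{k\Lambda_1,\ \sum_{a\le T}V(a)\Big\}.\tag{2.2}$$

Throughout, $L=\lceil\log_4K\rceil$. The symbols $\lesssim$ and $\asymp$ hide universal constants.

## 3 An Impossibility Result

A policy cannot tell whether an arm that trails slightly has further rewards on the way. To quantify this, let $t$ attain $\Lambda_1$, put $v=V(t)$, and fix $\gamma\in(0,1)$. Consider two instances.

- In $I_P$, there are no delays. Arms 1 and 2 are Bernoulli with means $1-(1-\gamma)v$ and $1-v$. All other arms give zero.
- In $I_Q$, only arm 2 is changed. It always gives reward 1, with delay $t+1$ with probability $v$ and delay 0 otherwise.

The two instances generate the same observations through round $t$, but their optimal arms differ.

**Proposition 3.1.** *Suppose a policy has regret at most $B$ on every instance without delays, where $0<B<\Lambda_1$. Then on some instance in $\mathcal I(V)$ its regret is at least $(\sqrt{\Lambda_1}-\sqrt B)^2$.*

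The proof, in Appendix B, refines the two-instance argument of Manegueu et al. (2020). For $V(a)=a^{-\alpha}$ with $\alpha<1/2$, a policy with regret $o(T^{1-\alpha})$ in the absence of delays must therefore incur $(1-o(1))T^{1-\alpha}$ on $\mathcal I(V)$.

A policy that knows $V$ can do better. Let $\bar X_i(n,a)$ be the average of the first $n$ pulls of arm $i$, each read at age $a$. Following LUCB-H, correct each average for its possible bias and keep the tightest bounds:

$$
\begin{aligned}
\mathrm{LCB}_t(i)&=\max_{n,a}\Big\{\bar X_i(n,a)-\sqrt{2\log(T)/n}\Big\},\\
\mathrm{UCB}_t(i)&=\min_{n,a}\Big\{\bar X_i(n,a)+V(a)+\sqrt{2\log(T)/n}\Big\}.
\end{aligned}\tag{3.1}
$$

Here $(n,a)$ ranges over the averages observed before round $t$. If there are none, the bounds are 0 and 1. Appendix E uses these bounds to prove the following.

**Proposition 3.2.** *Fix $\alpha\in(0,1/2)$, and let $K=2$ and $V(a)=a^{-\alpha}$. The minimax regret on $\mathcal I(V)$ is $(\frac12+o(1))T^{1-\alpha}$ as $T\to\infty$.*

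Adaptation therefore loses at least a factor of two. The next two sections show that it loses at most a constant factor.

## 4 Design and Analysis of the Knockout-H Algorithm

The algorithm must overcome three difficulties.

**No arm can be discarded permanently.** Without $V$, any arm might improve later. We therefore work in epochs. Each epoch begins with a *survey*, which pulls every arm a number of times inversely proportional to its estimated gap.

**Removing logarithms requires reading pulls early.** Choosing the best of $K$ survey averages can lose a factor $\sqrt{\log K}$. A knockout with $L$ stages avoids this loss, but each stage can wait only a $1/L$ fraction of the epoch. Its data are therefore more biased.

We use the survey as historical data to correct this bias. Let $\hat b(i)$ be the average reward that the survey pulls of arm $i$ gained between the young age $a_m$ and the mature age $\tau_m$. Its expectation has two lower bounds: zero, and a confidence bound based on $\hat b(i)$. As in LUCB-H, we keep the larger:

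$$B(i)=\max\Big\{0,\ \frac{\hat b(i)-s_m}{1+1/L}\Big\}.\tag{4.1}$$

The second bound removes most of the extra bias when the survey is large. The first prevents a small survey from doing harm.

**The apparent leader can change many times.** Late rewards can lead a greedy policy through $K-1$ false leaders. Spreading pulls over all nearly leading arms reduces the cost to that of about $\log K$ changes. The right tolerance would ordinarily come from $V$. We derive it from the regret that the policy estimates it has already incurred.

Let $M$ be the smallest nonnegative integer with $K64^M\ge T$, and set

$$\sigma_m=8^{-m},\quad n_m=64^m,\quad \tau_m=K4^M16^m,\quad a_m=\Big\lceil\frac{K4^M}{L}\Big\rceil16^m,\quad s_m=\frac{L\log(2KL)}{n_m}.$$

---

**Algorithm 1: Knockout-H**

**Input:** $K$ and $T$. Initialize the reference arm $\rho_0=1$ and the estimated gaps $g_0(i)=1$.

For $m=0,\dots,M$, perform the following steps, stopping after round $T$.

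1. **Choose the waiting set.** If $m>M-L$, put $S_m=\{\rho_m\}$. Otherwise, put
$$\hat R_m=\sum_{l<m}\frac{\tau_l}{|S_l|}\sum_{i\in S_l}g_m(i),\qquad \eta_m=\frac{\hat R_m}{200L\tau_m},\qquad S_m=\{i:g_m(i)\le\sigma_m+\eta_m\}.$$
To *wait* for one round means to pull a uniformly random arm of $S_m$.

2. **Survey.** Pull each arm $i$ exactly $n_m(i)=\lceil1/(\sigma_mg_m(i))\rceil$ times, then wait $\tau_m$ rounds. Let $\hat\mu_m(i)$ be the average of these pulls at age $\tau_m$.

3. **Correct.** Call $i$ a *candidate* if $g_m(i)=\sigma_m$. For each candidate, let $\hat b(i)$ be the average of $X(\tau_m)-X(a_m)$ over its $n_m$ survey pulls, and compute (4.1).

4. **Knockout.** Take a complete 4-ary tree of depth $L$. Leaf $i\le K$ holds arm $i$ if that arm is a candidate. Every other leaf holds $\rho_m$. For $j=0,\dots,L-1$:
   - For each node of height $j$, pull its arm $2^jn_m$ times. After all these pulls, wait $a_m$ rounds.
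   - Score each node by the average of its pulls at age $a_m$, plus $B(i)$ for its arm $i$.
   - Give each node of height $j+1$ the arm of its highest-scoring child.

   Let $\rho_{m+1}$ be the arm at the root.

5. **Update.** Pull $\rho_{m+1}$ exactly $n_m$ times and wait $\tau_m$ rounds. Let $\theta_m$ be the average of these pulls at age $\tau_m$. Set $g_{m+1}(\rho_{m+1})=\sigma_{m+1}$. For every other arm, set
$$g_{m+1}(i)=\max\{\sigma_{m+1},\ \theta_m-\hat\mu_m(i)\}.$$

---

**Theorem 4.1.** *For all $T\ge K\ge2$, every envelope $V$ and every instance in $\mathcal I(V)$, Knockout-H satisfies*

$$R_T\lesssim\sqrt{KT}+\Lambda_L(V,T)+(KL^2)^{2/3}T^{1/3}.$$

*The last term is at most $\sqrt{KT}$ when $T\ge KL^8$. If $V(a)=a^{-\alpha}$ for some $\alpha>0$, then for all $T\ge K\ge2$,*

$$R_T\lesssim\sqrt{KT}+T^{1-\alpha}.$$

The proof is in Appendix C. When $\alpha<1/2$ and $K\le T^{1-2\alpha}$, the regret is $O(T^{1-\alpha})$ regardless of the number of arms. This improves (1.1) by the factor $(K\log T)^\alpha$, even though the policy is not given $\alpha$.

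## 5 Lower Bound for Any Policy

The next result applies to all policies, including those designed for a particular $V$.

**Theorem 5.1.** *For all $T\ge K\ge2$, every envelope $V$ and every policy, some instance in $\mathcal I(V)$ satisfies*

$$R_T\ge\max\Big\{\frac{\sqrt{KT}}{20},\ \frac{\Lambda_L(V,T)}2\Big\}.$$

The proof is in Appendix D. At each corner of the staircase, at least half of the remaining contenders stop producing late rewards. Until that age, they are indistinguishable from the optimal arm.

Write $R_T^*(V)$ for the minimax regret on $\mathcal I(V)$. Theorems 4.1 and 5.1 give

$$R_T^*(V)\asymp\sqrt{KT}+\Lambda_L(V,T)\qquad\text{for every $V$ and all }T\ge KL^8.\tag{5.1}$$

For $V(a)=a^{-\alpha}$, they give $R_T^*(V)\asymp\sqrt{KT}+T^{1-\alpha}$ for all $T\ge K$.

**Remark 5.1.** The rate (5.1) also holds when zero rewards are reported, each report identifies its pull, and delays may depend on rewards. Knockout-H can ignore the additional reports. In the construction of Appendix D, let an arm of type $j$ report its zeros at age $t_j+1$. This respects the envelope and leaves the proof unchanged.

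## 6 Rates for Specific Envelopes

We evaluate (5.1) for several tails. Let $T\ge KL^8$, and let $d$ be an integer with $1\le d\le T/2$. The constants in the second and fourth rows may depend on $\alpha$.

| Envelope $V(a)$ | Order of the minimax regret |
|---|---|
| $\mathbf 1\{a<d\}$ | $\sqrt{KT}+d$ |
| $\min\{1,(d/a)^\alpha\}$, $\alpha>1$ | $\sqrt{KT}+d$ |
| $\min\{1,d/a\}$ | $\sqrt{KT}+d\min\{\log K,\log(T/d)\}$ |
| $\min\{1,(d/a)^\alpha\}$, $\alpha<1$ | $\sqrt{KT}+d^\alpha T^{1-\alpha}$ |

All entries follow from (2.2), except the lower bound in the third row. For that bound, take $t_j=2^jd$ for $j\le\min\{L,\log_2(T/d)\}$. Each such step contributes at least $d/2$. The third row shows that neither $\max_t tV(t)$ nor $\sum_aV(a)$ describes the cost of delays in general.

## 7 Conclusions

We determined the minimax regret of stochastic bandits with partially observed, arm-dependent, polynomially tailed delays. We also showed that the optimal rate is attainable without knowing the tail index. Both results extend to arbitrary envelopes when $T\ge KL^8$.

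For general envelopes and shorter horizons, our bounds differ by the last term of Theorem 4.1. Knockout-H is designed for worst-case regret, and we do not claim a logarithmic gap-dependent bound for it. Its constants are not optimized, and we have not evaluated it experimentally.

---

## Appendix A: Preliminaries

Let $\hat b$ be the average of $n$ independent copies of a variable $W\in[0,1]$ with mean $b$. Its variance is at most $1/(4n)$, and Hoeffding's inequality gives

$$\mathbb P(|\hat b-b|>x)\le2e^{-2nx^2}.\tag{A.1}$$

For $\lambda\in(0,1]$, the inequality $e^u\le1+u+u^2$ on $[-1,1]$ gives $\mathbb Ee^{\pm\lambda(W-b)}\le e^{\lambda^2b}$. By Markov's inequality,

$$\mathbb P(|\hat b-b|>\lambda b+x)\le2e^{-\lambda nx}.\tag{A.2}$$

We also use the lower bound of Auer et al. (2002, Theorem 5.1 and its proof). For $T\ge K\ge2$, every policy has $R_T\ge\sqrt{KT}/20$ on some Bernoulli instance without delays.

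For a finite nonnegative sequence $x$, let $\|x\|$ be the sum of its $L$ largest entries, or of all entries if there are fewer. This quantity is monotone and subadditive. Shifting or truncating a sequence does not increase it.

**Lemma A.1.** *(i) If $u_m=16^mu_0$ are positive integers at most $T$, then $\|(u_mV(u_m))_m\|\le\frac{16}{15}\Lambda_L(V,T)$. (ii) $\Lambda_L(V,64T)\le65\Lambda_L(V,T)$.*

*Proof.* For (i), use the selected $u_m$ as corners of a staircase. The step ending at $u_m$ has width at least $\frac{15}{16}u_m$. For (ii), steps ending by time $T$ contribute at most $\Lambda_L(V,T)$. The others contribute at most $64TV(T)\le64\Lambda_1(V,T)$. ∎

## Appendix B: Proof of Proposition 3.1

The instance $I_Q$ belongs to $\mathcal I(V)$ because $V$ is nonincreasing. Let $N$ be the expected number of pulls of arm 1 in the first $t$ rounds. It is the same in both instances.

In $I_P$, every other arm has gap at least $\gamma v$, so $\gamma v(t-N)\le B$. In $I_Q$, arm 1 has gap $(1-\gamma)v$. The regret in $I_Q$ is therefore at least

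$$(1-\gamma)vN\ge(1-\gamma)(\Lambda_1-B/\gamma).$$

Taking $\gamma=\sqrt{B/\Lambda_1}$ proves the claim. ∎

## Appendix C: Proof of Theorem 4.1

The schedule depends on $T$ only through $M$, and $T\le K64^M<64T$. By Lemma A.1(ii), we may assume $T=K64^M=\tau_M$. We also let the policy finish epoch $M$, which can only increase its regret. The parameters satisfy

$$\tau_m\sigma_m=2^{m-M}\sqrt{KT},\qquad Kn_m=4^{m-M}\tau_m,\qquad \frac{\tau_m}L\le a_m\le\min\Big\{\tau_m,\frac{2\tau_m}L\Big\}.\tag{C.1}$$

Since $\sigma_m\le g_m(i)\le1$, we have $n_m(i)\le\min\{n_m,\,2/(\sigma_mg_m(i))\}$. The reference arm $\rho_m$ is always a candidate and belongs to $S_m$.

When conditioning on the past, we include the hidden pairs of all earlier pulls. The arm and size of each batch are fixed before the batch starts, so (A.1) and (A.2) apply conditionally.

We collect the effects of the delays in the deterministic quantities

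$$\beta_m=V(\tau_m)+\frac{2V(a_m)}L+\min\{V(a_m),2s_m\},\qquad v_0=0,\qquad v_{m+1}=\frac{v_m}{32}+\beta_m.$$

### C.1 Accuracy of the knockout

**Lemma C.1.** *In epoch $m$, choose a node and a leaf below it, using only information from before the epoch. Let $J$ and $I$ be the arms they hold. Then $\Delta_J\le\Delta_I+\beta_m+Z$, where $Z\ge0$ and $\mathbb EZ\le9\sigma_m$.*

*Proof.* Put $b_i=\mu_i(\tau_m)-\mu_i(a_m)\in[0,V(a_m)]$, and let

$$Y=\max_{i\text{ candidate}}\big(|\hat b(i)-b_i|-b_i/L-s_m\big)_+.$$

By (A.2) with $\lambda=1/L$ and a union bound, $\mathbb P(Y>y)\le L^{-1}e^{-n_my/L}$. Hence $\mathbb EY\le1/n_m\le\sigma_m$.

For every candidate, (4.1) gives

$$B(i)\le b_i+Y,\qquad b_i-B(i)\le\min\{b_i,\ 2b_i/L+2s_m+Y\}.$$

The corrected mean $\nu_i=\mu_i(a_m)+B(i)$ therefore satisfies

$$\mu_i-\beta_m-Y\le\nu_i\le\mu_i+Y.\tag{C.2}$$

The values $\nu_i$ remain fixed during the knockout. The score of a node of height $j$ equals the $\nu$-value of its arm plus an error with conditional mean absolute value at most $\frac12 2^{-j/2}\sigma_m$.

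A parent's $\nu$-value is at least that of any given child, minus the sum of the four children's absolute errors. Apply this along the path from the chosen leaf. It gives $\nu_J\ge\nu_I-Z'$, where $Z'\ge0$ and

$$\mathbb EZ'\le2\sigma_m\sum_{j\ge0}2^{-j/2}\le7\sigma_m.$$

By (C.2), the lemma holds with $Z=Z'+2Y$. ∎

### C.2 Accuracy of the estimated gaps

**Lemma C.2.** *For $0\le m\le M+1$, there are random variables $z_m(i)\ge\Delta_{\rho_m}$ such that*

$$\tfrac12\Delta_i-z_m(i)\le g_m(i)\le2\Delta_i+z_m(i).\tag{C.3}$$

*Moreover, $z_m(i)\le33v_m+Y_m(i)$ for nonnegative variables satisfying $\mathbb EY_m(i)\lesssim\sigma_m$ and $\mathbb E\max_iY_m(i)\lesssim L\sigma_m$.*

*Proof.* Define the sampling errors

$$\xi_m(i)=\hat\mu_m(i)-\mu_i(\tau_m),\qquad\zeta_m=\theta_m-\mu_{\rho_{m+1}}(\tau_m),$$

and put $Q_m(i)=n_m(i)\xi_m(i)^2$. We have $\mathbb E|\zeta_m|\le\sigma_m/2$ and $\mathbb EQ_m(i)\le1/4$. By (A.1) and a union bound, $\mathbb E\max_iQ_m(i)\lesssim L$. Also,

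$$|\xi_m(i)|\le\sqrt{\sigma_mg_m(i)Q_m(i)}\le\frac{g_m(i)}{32}+8\sigma_mQ_m(i).\tag{C.4}$$

Set $w_0(i)=1$ and

$$w_{m+1}(i)=\frac{w_m(i)}{32}+V(\tau_m)+\sigma_m+|\zeta_m|+8\sigma_mQ_m(i).$$

Unroll this recursion. The terms involving $V$ sum to at most $v_m$. Since $\sigma_l=8^{m-l}\sigma_m$ and $8<32$, the remaining terms have total expectation $O(\sigma_m)$. Their maximum over $i$ has expectation $O(L\sigma_m)$.

*Upper bound on $g_m$.* We show by induction that $g_m(i)\le2\Delta_i+w_m(i)$. This holds for $m=0$. If it holds for $m$, then (C.4) gives

$$V(\tau_m)+\sigma_m+|\zeta_m|+|\xi_m(i)|\le\frac{\Delta_i}{16}+w_{m+1}(i).\tag{C.5}$$

By (2.1), $\theta_m\le\mu_{i^*}+|\zeta_m|$ and $\hat\mu_m(i)\ge\mu_i-V(\tau_m)-|\xi_m(i)|$. Thus $g_{m+1}(i)\le\frac{17}{16}\Delta_i+w_{m+1}(i)$, which completes the induction.

*Gap of the reference arm.* We claim that in every epoch $m$, some candidate has gap at most $w_m(i^*)$. This is clear if $i^*$ is a candidate, as it is in epoch 0. Otherwise $\theta_{m-1}>\hat\mu_{m-1}(i^*)$, so (2.1) and (C.5) give

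$$\Delta_{\rho_m}\le V(\tau_{m-1})+|\zeta_{m-1}|+|\xi_{m-1}(i^*)|\le w_m(i^*).$$

Since $\rho_m$ is a candidate, the claim follows. Apply Lemma C.1 to the root and the leaf of the best candidate:

$$\Delta_{\rho_{m+1}}\le w_m(i^*)+\beta_m+Z.$$

As $v_m+\beta_m\le32v_{m+1}$, this is at most $32v_{m+1}$ plus a nonnegative variable of expectation $O(\sigma_{m+1})$. For the initial reference, $\Delta_{\rho_0}\le1=\sigma_0$.

*Lower bound on $g_m$.* For $i\ne\rho_{m+1}$, (2.1) and (C.5) give

$$g_{m+1}(i)\ge\theta_m-\hat\mu_m(i)\ge\tfrac{15}{16}\Delta_i-\Delta_{\rho_{m+1}}-w_{m+1}(i).$$

Take $z_m(i)=w_m(i)+\Delta_{\rho_m}$. The lower bound in (C.3) is immediate for $i=\rho_m$ and for $m=0$. All assertions now follow. ∎

### C.3 The self-tuned tolerance

Call an epoch *early* if $m\le M-L$. For early epochs, define

$$z_m=\max_iz_m(i),\qquad x_m=\tau_mz_m,\qquad r_m=\frac{\tau_m}{|S_m|}\sum_{i\in S_m}\Delta_i.$$

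**Lemma C.3.** *On every sample path, $\sum_mr_m\le6400\|x\|$, where both sequences range over the early epochs.*

*Proof.* Write $G=\sum_mr_m$, $G_m=\sum_{l<m}r_l$ and $y=G/(200L)$. Suppose, for a contradiction, that $G>6400\|x\|$.

By (C.3) and $\sum_{l<m}\tau_l\le\tau_m$,

$$\tfrac12G_m-x_m\le\hat R_m\le2G_m+x_m.\tag{C.6}$$

In particular, $\tau_m\eta_m\le3y$. Since $\sigma_m\le g_m(i^*)\le z_m$, (C.3) also gives

$$\{i:2\Delta_i+z_m\le\eta_m\}\subseteq S_m\subseteq\{i:\Delta_i\le4z_m+2\eta_m\}.\tag{C.7}$$

Therefore $r_m\le4x_m+6y\le G/4$. Split the epochs into three groups.

*Group 1: $G_m<G/4$.* These epochs form an initial segment. Together they contribute at most $G/4+\max_mr_m\le G/2$.

*Group 2: $G_m\ge G/4$ and $x_m>y/32$.* There are fewer than $L$ such epochs, since otherwise $\|x\|>Ly/32=G/6400$. They contribute at most $4\|x\|+6Ly=4\|x\|+0.03G$.

*Group 3: $G_m\ge G/4$ and $x_m\le y/32$.* Here (C.6) gives $\hat R_m\ge G/16$. Put $e_m=y/\tau_m$. Then $e_m/16\le\eta_m\le3e_m$ and $z_m\le e_m/32$. By (C.7),

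$$\{i:\Delta_i\le e_m/64\}\subseteq S_m\subseteq\{i:\Delta_i\le7e_m\}.$$

Let $N(u)=|\{i:\Delta_i\le u\}|$, which lies in $[1,K]$ for $u\ge0$. For $q\in(0,1]$, the fraction of arms in $S_m$ with gap greater than $7qe_m$ is at most

$$1-\frac{N(qe_m/64)}{N(7e_m)}\le\log N(7e_m)-\log N(qe_m/64).$$

Integrating this tail bound gives

$$r_m\le7y\int_0^1\big[\log N(7e_m)-\log N(qe_m/64)\big]\,dq.$$

For fixed $q$, each point lies in at most $1+\log_{16}(448/q)$ of the intervals $(qe_m/64,\,7e_m]$. The total increase of $\log N$ is at most $\log K\le L\log4$. Group 3 therefore contributes at most

$$7yL\log4\int_0^1\big(1+\log_{16}(448/q)\big)\,dq\le40Ly=0.2G.$$

Adding the groups gives $G\le0.73G+4\|x\|$, which contradicts $G>6400\|x\|$. ∎

### C.4 Summing the regret

Define

$$\Gamma=\sum_{m\le M}\tau_m\min\{V(a_m),2s_m\},\qquad H=\|(\tau_mv_m)_{m\le M+1}\|.$$

The recursion for $v_m$ gives $\tau_mv_m=16\sum_{l<m}2^{-(m-1-l)}\tau_l\beta_l$. By subadditivity, $H\le32\|(\tau_l\beta_l)_{l\le M}\|$. Since $\tau_l/L\le a_l$, applying Lemma A.1(i) to $(\tau_l)$ and $(a_l)$ yields

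$$H\lesssim\Lambda_L+\Gamma.\tag{C.8}$$

*Rounds other than waiting rounds.* By (C.3), the survey of arm $i$ costs

$$n_m(i)\Delta_i\le2n_m(i)\big(g_m(i)+z_m(i)\big)\le4n_m\sigma_m+2n_mz_m(i).$$

The arm at leaf $i\le K$ has gap at most $2\sigma_m+2z_m(i)$, and the remaining leaves hold $\rho_m$. By Lemmas C.1 and C.2, the arm at any fixed node, including the root, has expected gap $O(\sigma_m+v_{m+1})$. Steps 4 and 5 together make at most $9Kn_m$ pulls outside their waiting rounds.

By (C.1), the expected regret from all these pulls is at most a constant times

$$\sum_{m\le M}4^{m-M}\tau_m(\sigma_m+v_{m+1})\lesssim\sqrt{KT}+H.$$

*Waiting rounds with $m>M-L$.* Epoch $m$ has $2\tau_m+La_m\le4\tau_m$ waiting rounds. There are at most $L$ such epochs, and their waiting rounds use $\rho_m$. By Lemma C.2, their expected regret is at most a constant times

$$\sum_{M-L<m\le M}\tau_m(\sigma_m+v_m)\lesssim\sqrt{KT}+H.$$

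*Waiting rounds in early epochs.* Their expected regret is at most $4\,\mathbb E\sum_mr_m$. By Lemmas C.2 and C.3, this is at most a constant times

$$H+L\sum_{m\le M-L}\tau_m\sigma_m\le H+2L2^{-L}\sqrt{KT}\le H+\sqrt{KT}.$$

Combining these bounds with (C.8) gives

$$R_T\lesssim\sqrt{KT}+\Lambda_L+\Gamma.\tag{C.9}$$

*General envelopes.* Since $s_m\lesssim L^264^{-m}$ and $K4^M=K^{2/3}T^{1/3}$,

$$\Gamma\lesssim K^{2/3}T^{1/3}\sum_{m\ge0}16^m\min\{1,L^264^{-m}\}\lesssim(KL^2)^{2/3}T^{1/3}.$$

The last step splits the sum into two geometric series at $64^m=L^2$. This proves the first assertion.

*Polynomial envelopes.* It suffices to treat $\alpha\le1/2$, because larger values give a subclass of the class for $\alpha=1/2$. By (2.2), $\Lambda_L\le2T^{1-\alpha}$. This settles the case $T\ge KL^8$.

Suppose $T<KL^8$. Using $a_m\ge\tau_m/L$,

$$\Gamma\le L^\alpha\sum_{m\le M}\tau_m^{1-\alpha}\le2L^\alpha T^{1-\alpha}.$$

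If $L^\alpha\le e$, we are done. Otherwise $\alpha>1/\log L$. Since $L\le K\le T$ and $\log K\ge(L-1)\log4$,

$$L^\alpha T^{1-\alpha}\le T(L/K)^{1/\log L}=eT\exp\Big(-\frac{\log K}{\log L}\Big)\lesssim\frac T{L^4}<\sqrt{KT}.$$

Substituting into (C.9) completes the proof. ∎

## Appendix D: Proof of Theorem 5.1

Instances without delays belong to $\mathcal I(V)$, so Appendix A gives the first bound.

For the second, let $t_1\le\dots\le t_L$ attain $\Lambda_L$. Let $D^*$ take values in $\{1,\dots,T+1\}$, with $\mathbb P(D^*>a)=V(a)$ for $1\le a\le T$. Define the following types of arms.

- An arm of type $L+1$ has reward 1 and delay $D^*$.
- An arm of type $j\le L$ has a Bernoulli reward of mean $1-V(t_j)$. Its independent delay has the law of $D^*$ conditioned on $D^*\le t_j$. If $V(t_j)=1$, its delay is zero.

Conditioning on $D^*\le t_j$ can only reduce tail probabilities, so every type respects $V$. For all types $j'\ge j$ and all ages $a\le t_j$, we have $\mathbb P(X(a)=1)=1-V(a)$. A nondecreasing binary process is determined in law by these probabilities. Hence all such types generate the same observations up to age $t_j$.

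Note that $2^L\le K$. Let $U_0$ contain all arms. For $j=1,\dots,L$, let $U_j$ be a uniformly random subset of $U_{j-1}$ of size $2^{L-j}$. Assign type $j$ to the arms of $U_{j-1}\setminus U_j$, and type $L+1$ to the single arm in $U_L$.

Fix a round $t\in(t_{j-1},t_j]$ and condition on $U_0,\dots,U_{j-1}$. Every observed age is less than $t_j$, so the arms of $U_{j-1}$ are indistinguishable. Thus $A_t$ is conditionally independent of $U_j$, and

$$\mathbb P(A_t\in U_j)\le\frac{|U_j|}{|U_{j-1}|}\le\frac12.$$

Every arm outside $U_j$ has gap at least $V(t_j)$. The regret averaged over the random instance is therefore at least

$$\frac12\sum_{j=1}^L(t_j-t_{j-1})V(t_j)=\frac{\Lambda_L}2.$$

Some fixed instance attains at least this average. ∎

## Appendix E: The Value of a Known Bias Bound

We prove Proposition 3.2. Its lower bound is Theorem 5.1, since $L=1$ and $\Lambda_1=T^{1-\alpha}$.

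For the upper bound, put $h=\lceil T/\log T\rceil$ and take $T$ large enough that $2h<T$. The policy uses the bounds (3.1) in two phases.

1. Alternate between the arms for $2h$ rounds. If their confidence intervals become disjoint during this phase, play the arm with the higher interval for all remaining rounds.
2. Otherwise, in round $t=2h+s$, let $N_i$ be the number of earlier pulls of arm $i$ in this second phase. Put $d_i=(\mathrm{UCB}_t(3-i)-\mathrm{LCB}_t(i))_+$. Pull an arm minimizing $N_id_i$.

Draw each arm's sequence of hidden pairs in advance. By (2.1), (A.1) and a union bound over arms and pairs $(n,a)$, all intervals are valid with probability at least $1-4T^{-2}$. The complementary event contributes $o(1)$ to the regret. On the valid event, any commitment is to an optimal arm.

*First phase.* Let $t\le2h$ be the last round of alternation. We may assume $t\ge4$. The pair $(\lfloor t/4\rfloor,\lceil t/2\rceil)$ is available for both arms in (3.1). Since the intervals intersect, the gap is at most the sum of their widths, which is $O(t^{-\alpha}+\sqrt{\log(T)/t})$. This phase therefore costs

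$$O\big(h^{1-\alpha}+\sqrt{h\log T}\big)=o(T^{1-\alpha}).$$

*Second phase.* In round $2h+s$, the pair $(h,s)$ is available. Each interval has width at most $s^{-\alpha}+2\varepsilon$, where $\varepsilon=\sqrt{2\log(T)/h}$. If both $d_i$ are positive, their sum equals the sum of the two widths. Hence

$$\min_iN_id_i\le\sqrt{N_1N_2}\,\sqrt{d_1d_2}\le\frac s2\big(s^{-\alpha}+2\varepsilon\big)\le\frac12T^{1-\alpha}+T\varepsilon.$$

The same bound is immediate if some $d_i$ is zero.

Validity of the intervals gives $\Delta_i\le d_i$. At the last pull of a suboptimal arm $i$, the regret of this phase is thus $(N_i+1)\Delta_i\le\frac12T^{1-\alpha}+T\varepsilon+1$. Finally, $T\varepsilon=O(\sqrt T\log T)=o(T^{1-\alpha})$ because $\alpha<1/2$. ∎
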